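# Certified Revenue under Taste Projection: Allocation Reach and a Logarithmic Premium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller can earn more than the correct-belief optimum when each buyer puts extra probability $\alpha$ on rivals sharing her value. This paper determines, up to constant factors, how much of that premium survives the report-by-report certificates of Lu and Zhang (2026b) when values are finely graded. The setting has a fixed number of buyers, $n$ equally likely values taken from a smooth regular distribution, statewise participation, and a finite subsidy cap. When $\alpha n$ is sufficiently large, the best premium over all anonymous direct mechanisms and all deletion schedules has order $\alpha\log(2/\alpha)$. Without a certificate, and for $\alpha\le1/2$, the order is $\sqrt\alpha$. Reserve rules attain the square-root order, but at every fixed $\alpha$ their certified premium vanishes as $n$ grows. What survives depends on lower-value service: if a winning report can lie at most $\lambda$ below the highest report in quantile terms, with $\alpha\le\lambda\le1$, the certified premium has order $\alpha\log(2\lambda/\alpha)$. Nested bets with nonnegative total payments attain this order.

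*Subject classifications:* Games/group decisions: bidding/auctions.

## 1. Introduction

A buyer who projects her tastes expects rivals to value an object as she does. The seller can profit by placing discounts in states whose frequency the buyer overestimates. The excess over the correct-belief optimum is the *projection premium*. Because such auctions can have ruinous untruthful equilibria, Lu and Zhang (2026b) require a certificate, namely an order in which every false report can be eliminated. If all false reports of a type must be eliminated together, no premium remains. If they may be eliminated one at a time, a reserve rule keeps a premium in their three-value example. This paper asks what becomes of that premium when there are many values.

Take two buyers whose values are equally likely to be any of the 2,000 amounts from \$10.00 to \$29.99. Each puts weight 5% on her own value and 95% on the true distribution. A \$25.00 buyer thinks a tie is about a hundred times as likely as it is, so a discount at ties is a cheap reward for truth. However, until the report \$24.99 has been ruled out for her type, she must allow that like-minded rivals use it. Her forecast of rival reports can then be exactly that of a \$24.99 buyer, and the tie discount draws her toward the false report.

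A coarser reward can avoid this difficulty. Suppose earlier eliminations show that nobody misreports into or out of the range $[24,28)$, and likewise for $[25,26)$. Given that the rival is in the larger range, she is in the smaller one with probability $8/32$. A buyer in the smaller range puts this probability at $13/32$. She therefore regards a 32-cent discount on the smaller range, financed by a 13-cent surcharge on the larger one, as a fair bet. The seller expects five cents whenever the rival is in the larger range, and no remaining misreport affects the bet. The difficulty now lies in justifying the earlier eliminations while the bet is in place.

The examples raise two questions. How large is the certified premium when the seller may use any mechanism and any elimination order? Can a reserve rule collect it?

The first contribution is the exact order of the certified premium. For smooth regular values, a finite subsidy cap, and sufficiently fine equal-probability grids, it is $\alpha\log(2/\alpha)$, where $\alpha$ is the projection intensity. The lower bound places bets on ranges of every dyadic size between about $\alpha$ and $\sqrt\alpha$ and certifies them all with one schedule. The upper bound covers every allocation and each of the $\{n(n-1)\}!$ schedules, with a constant independent of $n$.

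The second contribution attributes this premium to allocation. In the same setting, certified rules that serve only the highest report lose their entire premium as the grid is refined, at every fixed intensity. The logarithm counts the doublings between $\alpha$ and the distance by which a winning report may trail the highest one. Table 1 collects the comparisons.

**Table 1.** Order of the projection premium as $n\to\infty$, for $0<\alpha\le1/2$, under the assumptions of Section 3.

| Reporting requirement | Best reserve rule | Joint design |
|---|---|---|
| Truthful equilibrium | $\sqrt\alpha$ | $\sqrt\alpha$ |
| Report-by-report certificate | $0$ | $\alpha\log(2/\alpha)$ |
| Whole-type certificate (Lu and Zhang 2026b) | $0$ | $0$ |

**Outline.** Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 treats reserve rules. Section 5 states the main theorem, and Section 6 gives the lemmas behind the upper bounds. Section 7 concludes. All proofs are in the appendix.

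## 2. Related Literature

The closest work is Lu and Zhang (2026b), from which the model, the certificates, and the comparison with reserve rules are taken. Their transport test (Proposition 6) gives a sufficient condition for a certificate to remove the premium, and their Corollary 2 applies it to whole-type certificates. Their Example 1 shows that a report-by-report certificate can escape the test. The test does not measure the premium when it fails, and their report-by-report computations enumerate the 720 schedules available with three values. Lemma 3 below builds on their idea of moving subjective probability through undeleted reports and turns it into an estimate valid for every schedule.

Lu and Zhang (2026a) derive discounts at matching reports. With unrestricted transfers and no certificate, their revenue approaches full surplus as reporting bands shrink. The lower bound in Proposition 1 adapts their discount to a capped setting. The belief model follows Breitmoser (2019), applied independently to each rival. Gagnon-Bartsch et al. (2021) study projection in standard auction formats.

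Square-root bounds are familiar from conversions of approximate into exact incentive compatibility (Daskalakis and Weinberg 2012) and from revenue continuity (Hart and Nisan 2025). Balseiro et al. (2024) obtain sharper rates for one buyer. The upper bound in Proposition 1 is of this familiar kind and serves only as a benchmark. The certified premium is asymptotically smaller, so its upper bound has to use the elimination order.

Several ingredients of the construction have precedents. Virtual values are due to Myerson (1981). Eliaz and Spiegler (2007) design bets between parties with different priors. Bergemann and Morris (2009) and Ollár and Penta (2017) obtain uniqueness in direct mechanisms from contraction conditions that limit the influence of rivals' reports. Here the influence of the bets, summed over scales, is unbounded as $\alpha\to0$, and the schedule neutralizes the coarse bets before each deletion. Mechanisms with additional messages, in the tradition of Abreu and Matsushima (1992), lie outside the class studied here.

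**Notation.** Types are indexed by $\mathcal N=\{1,\dots,n\}$ in *increasing* order of value, the reverse of Lu and Zhang's convention. Write $e_j$ for the point mass at $j$, $\mathbf 1\{\cdot\}$ for indicators, and $[x]_+=\max\{x,0\}$. An interval is a set of consecutive types. The positive constants $c$, $C$, and $n_0$ depend only on the primitives $(m,V,\varsigma)$ introduced next. The first two may change from line to line.

## 3. Environment and Matched Design Problems

One object is offered to $m\ge2$ risk-neutral buyers with independent private values. Let $V:[0,1]\to(0,\infty)$ be a twice continuously differentiable quantile function such that

$$0<v_0\le V'\le v_1,\qquad Y(z)=(1-z)V(z)\ \text{ is concave}.\tag{R}$$

Every uniform distribution on a compact interval of positive values qualifies. Type $j$ has value $T_j=V((j-1)/n)$ and objective probability $q_j=1/n$. The gaps $\Delta_j=T_{j+1}-T_j$ lie in $[v_0/n,v_1/n]$. Type $j$ believes that rivals' types are independent draws from

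$$\pi_j=(1-\alpha)q+\alpha e_j,\qquad 0<\alpha<1.$$

**Mechanisms and revenue.** A state $\mathbf k=(k_1,\dots,k_n)$ counts the rivals making each report. An anonymous direct mechanism gives report $j$ a winning probability $p_j(\mathbf k)\ge0$ and a truthful rent $u_j(\mathbf k)$, so its expected payment is $T_jp_j-u_j$. Winning probabilities sum to at most one at each report profile. Statewise participation and a finite subsidy cap $\varsigma\ge0$ require

$$0\le u_j(\mathbf k)\le(T_j+\varsigma)p_j(\mathbf k).\tag{SC}$$

The case $\varsigma=0$ means nonnegative payments. Conditions (R) and (SC) are maintained throughout. The advantage to type $j$ of truth over report $h$ is

$$g_{jh}=u_j-u_h-(T_j-T_h)p_h.$$

For a function $f$ of the state, let $f[\rho_1,\dots,\rho_{m-1}]$ be its expectation when rivals' reports are independent with laws $\rho_1,\dots,\rho_{m-1}$. Extend this expression multilinearly to signed vectors, and write $f[\rho]$ when all arguments equal $\rho$. With $P_j=p_j[q]$ and $U_j=u_j[q]$, revenue is

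$$\operatorname{Rev}=\frac mn\sum_j(T_jP_j-U_j).$$

Expanding the product measure shows that, if $\|\rho_i-q\|_1\le x\le3$ for all $i$,

$$\bigl|f[\rho_1,\dots,\rho_{m-1}]-f[q]\bigr|\le\{(1+x)^{m-1}-1\}\max|f|\le Cx\max|f|.\tag{1}$$

By (SC), the functions $p_j$, $u_j$, and $g_{jh}$ are bounded by a constant.

**Reporting requirements.** A mechanism is *truthful* if $g_{jh}[\pi_j]\ge0$ for all $j\ne h$. A *deletion schedule* lists all ordered pairs $(j,h)$ with $j\ne h$. At the deletion of a pair, report $t'$ is *available* to type $t$ if $t'=t$ or if $(t,t')$ was not deleted earlier.

**Definition 1 (Report-by-report certificate; Lu and Zhang 2026b).** A mechanism has a certificate with margin $\delta\ge0$ if some schedule has the following property. At the deletion of each pair $(j,h)$,

$$g_{jh}[\rho_1,\dots,\rho_{m-1}]\ge\delta$$

whenever each $\rho_i$ is the image of $\pi_j$ under a map sending every type to an available report. The mechanism is *certified* if this holds with $\delta=0$.

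By multilinearity, the inequality also holds for independently randomized maps. A positive margin makes truth the only *subjective equilibrium*, that is, the only strategy profile at which every type best responds under her own belief (Lu and Zhang 2026b, Theorem 4(i)).

**Definition 2 (Reach).** An allocation has *reach at most* $\lambda\in[0,1]$ if $p_j(\mathbf k)=0$ whenever some rival reports a type above $j+\lambda n$.

A *reserve rule* $p^r$ awards the object to a highest report, with ties broken uniformly, provided that report is at least $r$. It has reach zero. Reach at most one is no restriction.

**Benchmarks.** Put $U_j^\circ=\sum_{t<j}\Delta_tP_t$. Define the virtual values $\psi_j=T_j-(n-j)\Delta_j$, with $\psi_n=T_n$. They equal $n\{Y((j-1)/n)-Y(j/n)\}$, so they are nondecreasing and bounded by a constant. Changing the order of summation gives

$$\frac mn\sum_j(T_jP_j-U_j^\circ)=\frac mn\sum_j\psi_jP_j\le\mathcal R^{\rm rat},\tag{2}$$

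where $\mathcal R^{\rm rat}$ is the expected positive part of the highest virtual value. This is the optimal revenue under correct beliefs. From now on, $r=\min\{j:\psi_j>0\}$. The rule $p^r$ with rents $u_j=\sum_{t<j}\Delta_tp^r_t$ earns $\mathcal R^{\rm rat}$. It has $g_{jh}\ge0$ in every state and is therefore certified.

The *premium* of a class of mechanisms is its largest revenue minus $\mathcal R^{\rm rat}$. Four classes are compared:

- $\Pi^*$ is the premium of truthful mechanisms, called the *nominal* premium.
- $\Pi^*_{\rm res}$ is the premium of truthful mechanisms that use a reserve rule.
- $\Pi(\lambda)$ is the premium of certified mechanisms with reach at most $\lambda$.
- $\Pi_{\rm res}$ is the premium of certified mechanisms that use a reserve rule.

Payments are optimized in every class, and schedules are optimized in the last two.

## 4. Reserve Rules and the Cost of a Certificate

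Without a certificate, a reserve rule collects a constant share of the available premium.

**Proposition 1 (The nominal premium).** *If $0<\alpha\le1/2$ and $n\ge n_0/\alpha$, then*

$$c\sqrt\alpha\le\Pi^*_{\rm res}\le\Pi^*\le C\sqrt\alpha.$$

A tie discount supplies perceived rent of order $\alpha$ at an objective cost of order $1/n$. Understating one's quantile by $x$ forgoes utility of order $x^2$. The discount therefore lets the seller flatten rents by an amount of order $\sqrt\alpha$. A certificate changes this conclusion.

**Theorem 1 (Serving only the highest report).** *For every $0<\alpha<1$ and $n\ge2$,*

$$0\le\Pi_{\rm res}\le\Pi(0)\le\frac{C}{(1-\alpha)^{m-1}\sqrt n}.$$

Under (SC), a report that surely loses carries no rent. With reach zero, nothing can then offset a tie discount for the type just below, who must allow that like-minded rivals report one step up. This bounds the sum of the perceived tie discounts over all $n$ types by a constant. The certified reserve premium in Lu and Zhang's example thus does not persist on fine grids.

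## 5. Allocation Reach and the Certified Premium

Serving a lower report with positive probability creates room for rent on both sides of a tie. The main result values that room.

**Theorem 2 (The logarithmic premium).** *Let $0<\alpha<1$, $\alpha\le\lambda\le1$, and $n\ge n_0/\alpha$. Then*

$$c\,\alpha\log\frac{2\lambda}{\alpha}\ \le\ \Pi(\lambda)\ \le\ C\,\alpha\log\frac{2\lambda}{\alpha}.$$

*An explicit mechanism with nonnegative payments achieves the lower bound. In particular, the premium $\Pi(1)$ of all certified mechanisms has order $\alpha\log(2/\alpha)$.*

The mechanism departs from $p^r$ only when exactly two buyers lead and their reports fall in the same short block of types. It then holds a lottery tilted toward the higher report. Blocks have probability at most of order $\sqrt\alpha$, so the lottery costs at most order $\alpha$. Within a block, a buyer holds bets like the one in the Introduction on a nested family of ranges. Each dyadic size between $\alpha$ and the block size earns order $\alpha$, and one lottery supports all sizes.

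The schedule is what allows these gains to add. It eliminates all misreports across the boundary of a large range before testing any short misreport well inside that range. At such a test, the large bet is exactly fair under every remaining conjecture. Only bets on ranges comparable to the misreport, or smaller, can tempt the buyer, and their effects form a geometric series.

**Corollary 1 (Retained premium and allocation gain).**

*(i) If $0<\alpha\le1/2$ and $n\ge n_0/\alpha$, the retained share $\Pi(1)/\Pi^*$ lies between $c\sqrt\alpha\log(2/\alpha)$ and $C\sqrt\alpha\log(2/\alpha)$.*

*(ii) For each $0<\alpha<1$ and all sufficiently large $n$, the allocation gain $\Pi(1)-\Pi_{\rm res}$ lies between $c\alpha\log(2/\alpha)$ and $C\alpha\log(2/\alpha)$.*

*(iii) For such $\alpha$ and $n$, some mechanism with nonnegative payments has a certificate with positive margin and earns at least $c\alpha\log(2/\alpha)$ more than every certified reserve rule. Truth is its unique subjective equilibrium.*

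When projection is weak, the certificate costs almost the whole nominal premium. What remains is still larger than any fixed multiple of $\alpha$ as $\alpha\to0$, and in the fine-grid limit all of it is allocation gain. By contrast, the zero-margin allocation gain is zero in the three-value calibration of Lu and Zhang (2026b).

## 6. Supporting Bounds for Arbitrary Schedules

The upper bounds need consequences of a certificate that do not depend on its schedule. The first formalizes the opening example.

**Lemma 1 (Borrowed beliefs).** *A certified mechanism satisfies $g_{jh}[\pi_j]\ge0$ and $g_{jh}[\pi_h]\ge0$ for all $j\ne h$. Consequently,*

$$0\le g_{jh}[\pi_j]\le(T_j-T_h)\,(p_j-p_h)[\pi_j].\tag{3}$$

The second converts violations of objective incentive constraints into a revenue bound.

**Lemma 2 (Approximate objective incentives).** *Suppose $U_j\ge U_h+(T_j-T_h)P_h-\epsilon_j$ for all $h<j$, where $\epsilon_j\ge0$. For every integer $1\le s\le n$,*

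$$\operatorname{Rev}\le\mathcal R^{\rm rat}+C\Bigl(\frac sn+\frac1s\sum_{j\ge2}\epsilon_j\Bigr).$$

The third is the main tool. For an interval $I$, let $q_I$ be the uniform law on $I$ and set

$$\rho_I=(1-\alpha)q+\alpha q_I.$$

This belief spreads the projected weight over $I$. Put $\bar P_j=\max_{t\le j}P_t$. For an interval $W$, define

$$b_W=|W|/n,\qquad \bar P_W=\bar P_{\min W},\qquad \Lambda_W=b_W+\bar P_{\max W}-\bar P_{\min W}.$$

**Lemma 3 (Local rigidity of rents).** *Let $\alpha\le1/2$, let the mechanism be certified, and let $b_W\ge\alpha$. There is a set $G_W\subseteq W$ with $|G_W|\ge\frac{199}{200}|W|$ such that, for all $j,h\in G_W$ and every interval $I\subseteq W$ with $|I|\ge|W|/24$,*

$$\bigl|(u_j-u_h)[\rho_I]-(u_j-u_h)[\rho_W]\bigr|\le C\alpha\Lambda_W,\tag{4}$$

$$\bigl|(u_j-u_h)[\rho_I]-(T_j-T_h)\bar P_W\bigr|\le Cb_W\Lambda_W.\tag{5}$$

The proof examines the first deletion among pairs of types whose rent schedules are far apart. If there are many such pairs, they let rivals move probability almost freely within $W$, and that deletion fails. The numbers $\Lambda_W$ sum to at most two over any partition into intervals. Inequality (4) therefore limits the effect of halving the range that carries the projected weight to order $\alpha$ in total. The proof of Theorem 2 adds these effects over the halvings from $\lambda$ to $\alpha$.

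## 7. Conclusion

On fine equal-probability grids with smooth regular values and capped subsidies, report-by-report certification lowers the projection premium from order $\sqrt\alpha$ to order $\alpha\log(2/\alpha)$. Reserve rules keep none of it in the limit. The seller retains a premium only by sometimes serving a lower report, and its size is logarithmic in the reach of that service once the reach exceeds $\alpha$.

The constants are not matched, so the results do not give dollar gains for a particular calibration. The upper bounds use the finite cap and the certificate of Definition 1, in which truth itself must beat each deleted report. They do not cover unrestricted transfers or other routes to unique implementation.

## Appendix. Technical Proofs

Both constructions use the following cutoffs. Since $Y'(1)=-V(1)<0$, fix $z_0\in(0,1)$ with $Y'(z_0)<0$. Let

$$j_0=\lceil z_0n\rceil+1,\qquad j_1=\lceil(1+z_0)n/2\rceil+1.$$

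For $n\ge n_0$, we have $r\le j_0$, $j_1-j_0\ge cn$, and $n-j_1\ge cn$. Write $\omega=(1-\alpha)^{m-1}$.

### Proof of Lemma 1

Truthful reports are always available, which gives $g_{jh}[\pi_j]\ge0$. At the deletion of $(j,h)$, report $h$ is still available to type $j$. Let each rival of type $j$ report $h$ with probability $\alpha/\pi_j(j)$, and let all other reports be truthful. The report law is $\pi_j+\alpha(e_h-e_j)=\pi_h$, so $g_{jh}[\pi_h]\ge0$.

Exchanging $j$ and $h$ gives $g_{hj}[\pi_j]\ge0$. Inequality (3) now follows from the identity $g_{jh}+g_{hj}=(T_j-T_h)(p_j-p_h)$. ∎

### Proof of Lemma 2

For each $j$, apply the hypothesis along $j,j-s,j-2s,\dots$, and use $U\ge0$ at the last positive index. The link from $h+s$ to $h$ is used by $\lfloor(n-h)/s\rfloor\le n/s$ starting points. Hence

$$\sum_jU_j\ge\sum_{h\le n-s}\Bigl\lfloor\frac{n-h}s\Bigr\rfloor(T_{h+s}-T_h)P_h-\frac ns\sum_{j\ge2}\epsilon_j.$$

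Since $V''$ is bounded, $T_{h+s}-T_h\ge s\Delta_h-Cs^2/n^2$. The coefficient of $P_h$ is therefore at least $(n-h)\Delta_h-Cs/n$. The same bound holds for the zero coefficients at $n-s<h<n$. Thus

$$\sum_jU_j\ge\sum_jU_j^\circ-Cs-\frac ns\sum_{j\ge2}\epsilon_j,$$

and (2) gives the claim. ∎

### Proof of Lemma 3

Write $b=b_W$ and $\Lambda=\Lambda_W$, so that $\alpha\le b\le\Lambda$.

*Step 1 (winning probabilities and slack).* By (3), $(p_j-p_h)[\pi_j]\ge0$ for $j>h$. By (1), $P_j\ge P_h-C\alpha$, and so $\bar P_j-C\alpha\le P_j\le\bar P_j$. Using (1) again,

$$\bigl|p_t[\rho_1,\dots,\rho_{m-1}]-\bar P_W\bigr|\le C\Lambda\quad\text{if }t\in W\text{ and all }\|\rho_i-q\|_1\le3b.\tag{A1}$$

For $j,h\in W$, we have $|T_j-T_h|\le v_1b$. Combining (3) and (A1) gives

$$0\le g_{jh}[\pi_j]\le Cb\Lambda.\tag{A2}$$

*Step 2 (a multilinear estimate).* Fix $f$, a base vector $\rho$, and directions $\sigma_1,\dots,\sigma_{m-1}$. For independent uniform signs $\xi_i$, let

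$$X=f[\rho+\xi_1\sigma_1,\dots,\rho+\xi_{m-1}\sigma_{m-1}].$$

For a set $S$ of positions, the value of $f[\cdot]$ with $\sigma_i$ in positions $i\in S$ and $\rho$ elsewhere equals $\mathbb E[X\prod_{i\in S}\xi_i]$. Its absolute value is at most $\mathbb E|X|$. Expanding therefore gives, for $y\ge0$,

$$\bigl|f[\rho+y\sigma_1,\dots,\rho+y\sigma_{m-1}]-f[\rho]\bigr|\le\{(1+y)^{m-1}-1\}\,\mathbb E|X|.\tag{A3}$$

If $X\ge0$ for all signs, then $\mathbb E|X|=f[\rho]$.

*Step 3 (a distance between types).* Let $\Sigma$ be the set of signed vectors supported on $W$ with sum zero and entries at most $1/n$ in absolute value. Define the seminorm

$$\|f\|=\max_{\sigma_1,\dots,\sigma_{m-1}\in\Sigma}\bigl|f[\rho_W+\sigma_1,\dots,\rho_W+\sigma_{m-1}]\bigr|.$$

Put $w_t=u_t-T_t\bar P_W$ and $D(j,h)=\|w_j-w_h\|$. Then $D$ is symmetric and obeys the triangle inequality. Each vector $\rho_W+\sigma$ has total mass one and is within $2\alpha+b\le3b$ of $q$. Since

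$$g_{jh}=w_j-w_h+(T_j-T_h)(\bar P_W-p_h),$$

inequality (A1) implies

$$D(j,h)\le\|g_{jh}\|+Cb\Lambda,\qquad j,h\in W.\tag{A4}$$

*Step 4 (what rivals can do).* Set $\eta=1/200$ and $\gamma=\eta/8$, and let $\theta>0$. Suppose that every $t\in W$ has more than $\eta|W|$ types $t''\in W$ with $D(t,t'')>2\theta$. The set

$$E=\{(t,t')\in W^2:D(t,t')>\theta\}$$

is then nonempty. Let $(j,h)$ be its first member in the schedule. At that deletion, every misreport in $E$ is available.

Take $\sigma\in\Sigma$ and $\tau=\alpha(q_W-e_j)+\sigma$. We show that each of $\pi_j+\gamma\tau$ and $\pi_j-\gamma\tau$ is the image of $\pi_j$ under an available randomized map.

Match the negative part of $\pm\gamma\tau$ to its positive part in any way. This specifies masses to be moved from origins $t$ to destinations $t'$ in $W$. Their total is $\gamma\|\tau\|_1/2\le2\gamma b$. Because $\alpha/|W|\le1/n$, origin $t$ supplies at most $\gamma(2/n+\alpha\mathbf 1\{t=j\})$.

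If $(t,t')\in E$, let the specified mass of type $t$ report $t'$. Otherwise, divide that mass equally among the types $t''$ with $D(t,t'')>2\theta$. By the triangle inequality, both $(t,t'')$ and $(t'',t')$ belong to $E$. Let each portion of type $t$ report $t''$, and let an equal mass of type $t''$ report $t'$. The net effect is the required move.

Relaying uses at most $2\gamma b/(\eta|W|)=1/(4n)$ of any type's mass. The total mass of type $t$ asked to misreport is thus at most

$$\frac{2\gamma}n+\frac1{4n}+\alpha\mathbf 1\{t=j\}\le\frac1{2n}+\alpha\mathbf 1\{t=j\}\le\pi_j(t).$$

The remaining mass reports truthfully, so the map is well defined.

*Step 5 (the first deletion bounds $\theta$).* Given $\sigma_1,\dots,\sigma_{m-1}\in\Sigma$, form the corresponding $\tau_i$. By Step 4 and the certificate, $g_{jh}$ has nonnegative expectation under $(\pi_j+\xi_i\gamma\tau_i)_i$ for all signs. Also $\pi_j+\tau_i=\rho_W+\sigma_i$. Apply (A3) with base $\pi_j$, directions $\gamma\tau_i$, and $y=1/\gamma$ to get

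$$\|g_{jh}\|\le(1+1/\gamma)^{m-1}g_{jh}[\pi_j].$$

By (A2) and (A4), $D(j,h)\le C_1b\Lambda$, where $C_1$ does not depend on $\theta$. For $\theta=C_1b\Lambda$, this contradicts $(j,h)\in E$.

The supposition of Step 4 therefore fails at this $\theta$. Some $t\in W$ has at least $(1-\eta)|W|$ types within distance $2\theta$. Let $G_W$ be the set of those types. Then $D\le4C_1b\Lambda$ on $G_W\times G_W$.

*Step 6 (the two inequalities).* Let $j,h\in G_W$ and $|I|\ge|W|/24$. Then $\rho_I-\rho_W=y\sigma$ for some $\sigma\in\Sigma$, with $y=24\alpha/b\le24$. Apply (A3) to $f=w_j-w_h$ with base $\rho_W$:

$$\bigl|(w_j-w_h)[\rho_I]-(w_j-w_h)[\rho_W]\bigr|\le CyD(j,h)\le C\alpha\Lambda.$$

The constant $(T_j-T_h)\bar P_W$ cancels on the left, which proves (4). Combining this bound with $|(w_j-w_h)[\rho_W]|\le D(j,h)$ proves (5). ∎

### Proof of Proposition 1

*Step 1 (upper bound).* Truthfulness and (1) give $g_{jh}[q]\ge-C\alpha$. Apply Lemma 2 with $\epsilon_j=C\alpha$ and $s=\lceil n\sqrt\alpha\rceil$.

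*Step 2 (the mechanism).* Use $p=p^r$. Let $\chi_j=p_j\mathbf 1\{k_j\ge1\}$ and $c_1=(z_0/2)^{m-2}/4$. Every $\pi_i$ is at least $q/2$. Considering the event that the first rival ties and all others are lower gives

$$(p_{t+1}-p_t)[\pi_i]\ge c_1/n\quad(j_0\le t<n),\qquad \chi_j[\pi_j]\ge c_1\alpha\quad(j\ge j_0).$$

Also $\chi_h[q]\le m/n$, and $\chi_h[\pi_j]\le m/n$ for $j\ne h$. Take $n_0$ large enough that $m/n\le c_1\alpha/2$.

Let $A=\min\{V(0),v_0c_1/m\}$ and $A_j=A[j-j_0]_+/n$. For $\theta\in(0,1)$, set

$$u_j=\sum_{t<j}\Delta_t\bigl(1-\theta\mathbf 1\{t\ge j_1\}\bigr)p_t+A_j\chi_j.$$

The sum lies between zero and $(T_j-T_1)p_j$, and the last term lies between zero and $T_1p_j$. Thus (SC) holds with $\varsigma=0$.

*Step 3 (incentives).* For $h>j$, let $x$ count the $t\in[j,h)$ with $t\ge j_0$. Then $A_h-A_j=Ax/n$, and

$$g_{jh}[\pi_j]\ge\frac{xv_0c_1}{n^2}+A_j\Bigl(\chi_j[\pi_j]-\frac mn\Bigr)-\frac{Axm}{n^2}\ge0.$$

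For $h<j$, let $x$ count the $t\in[h,j)$ with $t\ge j_1$. Since $A_h\le A_j$,

$$g_{jh}[\pi_j]\ge\frac{v_0c_1x(x-1)}{2n^2}-\frac{\theta v_1x}{n}+\frac{A_jc_1\alpha}2.$$

This is nonnegative if $x=0$. If $x\ge1$, then $j>j_1$ and $A_j\ge c$. Minimizing the quadratic in $x/n$ bounds the right side below by $c\alpha-C(\theta^2+1/n)$. This is nonnegative when $\theta$ is a small constant times $\sqrt\alpha$ and $n_0$ is large.

*Step 4 (revenue).* Since $P_t\ge z_0^{m-1}$ for $t\ge j_1$,

$$\operatorname{Rev}-\mathcal R^{\rm rat}\ge\frac{m\theta}n\sum_{j_1\le t<n}(n-t)\Delta_tP_t-\frac{Am^2}n\ge c\theta-\frac Cn.$$

For large $n_0$, this is at least $c\sqrt\alpha$. ∎

### Proof of Theorem 1

The first two inequalities follow from Section 3. Take a certified mechanism with reach zero. For $h<j$, both $p_h$ and, by (SC), $u_h$ vanish whenever a rival reports $j$. Hence

$$p_h[\pi_j]=\omega P_h,\qquad u_h[\pi_j]=\omega U_h.$$

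Define $\epsilon_j=u_j[\pi_j]/\omega-U_j$, which is nonnegative because $\pi_j\ge(1-\alpha)q$. The inequality $g_{jh}[\pi_j]\ge0$ reads

$$U_j\ge U_h+(T_j-T_h)P_h-\epsilon_j,\qquad h<j.$$

Lemma 1 also gives $g_{j-1,j}[\pi_j]\ge0$, that is, $u_j[\pi_j]\le\omega U_{j-1}+\Delta_{j-1}p_j[\pi_j]$. Therefore

$$\epsilon_j\le U_{j-1}-U_j+\Delta_{j-1}/\omega.$$

Summing gives $\sum_{j\ge2}\epsilon_j\le U_1+V(1)/\omega\le C/\omega$. Apply Lemma 2 with $s=\lceil\sqrt n\rceil$. ∎

### Proof of Theorem 2: Upper Bound

Revenue is at most $V(1)$, so assume $\alpha\le1/2$. Take $n_0\ge1$ and a certified mechanism with reach at most $\lambda$.

*Step 1 (cells and representatives).* Let $L$ be the largest integer with $2^{-L}\ge2\alpha$. For $0\le s\le L$ and $0\le i<2^s$, define the *cell*

$$I_{s,i}=\{t\in\mathcal N:\ in2^{-s}<t\le(i+1)n2^{-s}\}.$$

Since $n2^{-s}\ge2$, its size lies between $\frac12n2^{-s}$ and $\frac32n2^{-s}$. The *window* $W_{s,i}$ is the union of those cells $I_{s,i},\dots,I_{s,i+3}$ that exist. Every window has probability at least $\alpha$. It is at most 24 times as large as any cell of level $s$ or $s+1$ inside it.

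Write $\Lambda_{s,i}=\Lambda_{W_{s,i}}$. Each type, and each increment of $\bar P$, is counted in at most four windows of a given level. Hence

$$\sum_i\Lambda_{s,i}\le8.\tag{A5}$$

A cell of level $s$ lies in at most eight windows of levels $s$ and $s-1$. Their exceptional sets $W\setminus G_W$ cover at most a fraction $8\cdot24/200<1$ of the cell. Choose $t_{s,i}\in I_{s,i}$ that belongs to $G_W$ for all these windows.

*Step 2 (consecutive scales).* For an interval $I$, put

$$d_I(j,h)=(u_j-u_h)[\rho_I]-(U_j-U_h).$$

By (1), $|d_I(j,h)|\le C\alpha$. For fixed $I$, $d_I$ is the difference of one function evaluated at $j$ and at $h$, so it sums to zero around every cycle of types. Wherever the indices exist, define

$$X_{s,i}=d_{I_{s,i}}(t_{s,i+1},t_{s,i}),\qquad Z_{s,i}=d_{I_{s,i}}(t_{s+1,2i},t_{s,i}),\qquad H_s=\max_{0\le i<2^s}\Bigl|\sum_{i'<i}X_{s,i'}\Bigr|.$$

For $s<L$ and $i\le2^s-2$,

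$$\bigl|X_{s+1,2i}+X_{s+1,2i+1}-X_{s,i}-Z_{s,i+1}+Z_{s,i}\bigr|\le C\alpha\Lambda_{s,i}.\tag{A6}$$

To see this, note that the five terms trace the cycle

$$t_{s,i},\ \ t_{s+1,2i},\ \ t_{s+1,2i+1},\ \ t_{s+1,2i+2},\ \ t_{s,i+1},\ \ t_{s,i}.$$

All these types belong to $G_{W_{s,i}}$, and all the cells involved lie in $W_{s,i}$. By (4), replacing each cell subscript of $d$ by $W_{s,i}$ changes each term by at most $C\alpha\Lambda_{s,i}$. After the replacement, the sum is zero.

Sum (A6) over an initial range of $i$. The $Z$ terms telescope to two terms, each at most $C\alpha$ in absolute value. A partial sum of odd length at level $s+1$ has one further term, also at most $C\alpha$. With (A5), this gives

$$H_{s+1}\le H_s+C\alpha.\tag{A7}$$

*Step 3 (the starting scale).* Let $s_0$ be the largest $s\ge0$ with $2^{-s}\ge2\lambda$, or $s_0=0$ if there is none. Then $s_0\le L$ and $L-s_0\le\log_2(2\lambda/\alpha)$. We claim that $H_{s_0}\le C\alpha$. This is immediate for $s_0=0$, since $H_0=0$.

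Otherwise, write $s=s_0$. Every cell of this level has at least $\lambda n$ types. For $i\le2^s-4$, each type in $I=I_{s,i+3}$ exceeds $t_{s,i}$ and $t_{s,i+1}$ by more than $\lambda n$. By the reach restriction and (SC), the rents of these two representatives vanish whenever a rival reports in $I$. For each of them, $u_t[\rho_I]=\omega U_t$. Applying (4) to $I$ and to $I_{s,i}$ gives

$$\bigl|X_{s,i}-(\omega-1)(U_{t_{s,i+1}}-U_{t_{s,i}})\bigr|\le C\alpha\Lambda_{s,i}.$$

The main terms telescope, $U$ is bounded, and $1-\omega\le m\alpha$. At most two indices $i$ remain, and each contributes at most $C\alpha$. This proves the claim. By (A7),

$$H_L\le C\alpha\log(2\lambda/\alpha).\tag{A8}$$

*Step 4 (objective rents).* Write $t_i=t_{L,i}$. Windows of level $L$ have probability at most $24\alpha$. By (5) and the definition of $X_{L,i}$,

$$U_{t_{i+1}}-U_{t_i}\ge(T_{t_{i+1}}-T_{t_i})\bar P_{W_{L,i}}-C\alpha\Lambda_{L,i}-X_{L,i}.$$

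On this window, $P_t\le\bar P_{W_{L,i}}+\Lambda_{L,i}$. Thus

$$U^\circ_{t_{i+1}}-U^\circ_{t_i}\le(T_{t_{i+1}}-T_{t_i})\bar P_{W_{L,i}}+C\alpha\Lambda_{L,i}.$$

Subtract and sum, using (A5), $U_{t_0}\ge0$, and $U^\circ_{t_0}\le C\alpha$. This gives $U_{t_i}\ge U^\circ_{t_i}-H_L-C\alpha$ for all $i$.

For any other $j\in I_{L,i}$, we have $|T_j-T_{t_i}|\le C\alpha$. Truthfulness and (1) give $U_j\ge U_{t_i}-C\alpha$, while $U_j^\circ\le U^\circ_{t_i}+C\alpha$. Hence $U_j\ge U_j^\circ-H_L-C\alpha$ for every type. The upper bound follows from (2) and (A8). ∎

### Proof of Theorem 2: Lower Bound

Let $\beta\in(0,1]$ be a small constant, fixed in Step 7, and put $\lambda'=\min\{\lambda,\sqrt\alpha\}\ge\alpha$. Choose a power of two $N$ such that $B=N/n$ satisfies

$$\beta\lambda'/2<B\le\beta\lambda'.$$

Taking $n_0\ge32/\beta$ ensures $N\ge16$.

*Step 1 (allocation).* Pack $[j_0,j_1)$ with disjoint *blocks* of $N$ consecutive types. For small $\beta$, there are at least $c/B$ blocks. The *position* of a type $j$ relative to a block $Q$ is $j-\min Q$, so $Q$ occupies positions $0,\dots,N-1$.

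Use $p^r$ except at profiles with exactly two reports in some block $Q$ and all other reports below $Q$. If those two reports have positions $x$ and $y$, they win with probabilities

$$\frac12+\frac{x-y}{4N}\qquad\text{and}\qquad\frac12+\frac{y-x}{4N}.$$

The allocation is feasible and has reach at most $B\le\lambda$.

Call a state a *$Q$-state* if exactly one rival reports in $Q$ and all other rivals report below $Q$. In a $Q$-state, a buyer's winning probability is zero below $Q$ and one above $Q$. On $Q$ it lies in $[1/4,3/4]$ and rises by $1/(4N)$ per position. In a state that is not a $Q$-state for any block, her winning probability is that of $p^r$. Thus $p_j(\mathbf k)$ is always nondecreasing in $j$.

*Step 2 (base rents).* Let $\bar p_t=(p_t+p_{t+1})/2$ and $u_j^0=\sum_{t<j}\Delta_t\bar p_t$. Then $0\le u_j^0\le(T_j-T_1)p_j$. For $j<h$, the advantages of truth under these rents are

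$$g^0_{hj}=\sum_{t=j}^{h-1}\Delta_t(\bar p_t-p_j),\qquad g^0_{jh}=\sum_{t=j}^{h-1}\Delta_t(p_h-\bar p_t).$$

Every summand is nonnegative. Set $\zeta=v_0/(4000n)$. If $[j,h]$ contains $d+1$ consecutive types of $Q$, then in every $Q$-state

$$\min\{g^0_{hj},g^0_{jh}\}\ge\frac{v_0}n\cdot\frac1{4N}\sum_{i=0}^{d-1}\Bigl(i+\frac12\Bigr)=\frac{500\,\zeta d^2}N.\tag{A9}$$

*Step 3 (nested bets).* Let $a=\alpha/\{\alpha+(1-\alpha)B\}$. For $j\in Q$, the law $\pi_j$ conditional on $Q$ is $(1-a)q_Q+ae_j$.

Let $\mathcal L$ be the set of powers of two $\ell$ with $\max\{4,aN/4\}\le\ell\le N/4$. It contains $N/4$. For $\ell\in\mathcal L$, a *segment* of size $\ell$ is a set of positions

$$I=\{i\ell,\dots,(i+1)\ell-1\}\subseteq\{N/4,\dots,3N/4-1\},\qquad i\in\mathbb Z.$$

There are $N/(2\ell)$ segments of size $\ell$. For such a segment, define its price $\kappa_I$ and the stake $S_I(x)$ held by a report at any integer position $x$:

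$$\kappa_I=(1-a)\frac\ell N+a\le\frac{5\ell}N,\qquad S_I(x)=\min\Bigl\{\Bigl[x-i\ell-\frac\ell4\Bigr]_+,\ \frac\ell2\Bigr\}.$$

The price is the probability that a type in $I$ assigns to $I$, conditional on $Q$. Put

$$\Gamma(x,y)=\zeta\sum_IS_I(x)\bigl(\mathbf 1\{y\in I\}-\kappa_I\bigr),$$

where the sum runs over segments of all sizes in $\mathcal L$. In a $Q$-state whose highest rival has position $y$, give the report at position $x$ the rent $u=u^0+\Gamma(x,y)$. In all other states, set $u=u^0$.

For $x<x'$, write $s_I=S_I(x')-S_I(x)\in[0,|I|/2]$. Since $\sum_{\ell\in\mathcal L}\ell\le N/2$,

$$0\le\sum_Is_I\mathbf 1\{y\in I\}\le N/4,\qquad 0\le\sum_Is_I\kappa_I\le5N/8.$$

Consequently,

$$|\Gamma(x',y)-\Gamma(x,y)|\le\zeta N.\tag{A10}$$

Moreover, $\Gamma(x,y)=0$ for $x\le N/4$, and $\Gamma(x,y)$ is constant in $x$ for $x\ge3N/4-1$. In particular, $|\Gamma|\le\zeta N$.

For a report $j$ at a position $x>N/4$ in a $Q$-state, $u_j^0\ge v_0N/(16n)\ge\zeta N$. Also $T_jp_j-u_j^0\ge V(0)/4$, which exceeds $\zeta N=v_0B/4000$ for small $\beta$. Hence $0\le u_j\le T_jp_j$ in every state.

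*Step 4 (first phase of the schedule).* First delete, in any order, every pair whose two types do not lie in a common block. We check that truth is weakly better in every state.

Only a $Q$-state in which the two reports have different values of $\Gamma$ needs attention. At least one of the two types is outside $Q$. By the last properties of $\Gamma$, the interval between them then contains either positions $0,\dots,N/4$ or positions $3N/4-1,\dots,N-1$. By (A9), the base advantage is at least $500\zeta N/16$. This exceeds the bound in (A10).

After this phase, types outside the blocks can report only truthfully, and a type in a block can report only within that block.

*Step 5 (second phase of the schedule).* Process the blocks one at a time. Consider a pair in $Q$ with positions $x<x'$, in either direction of misreporting. Its *length* is $d=x'-x$. Its *rank* is the largest power of two, not exceeding $N$, that divides some integer in $[x-d,x'+d]$. Delete pairs in decreasing order of rank, and within a rank in decreasing order of length. Break remaining ties arbitrarily.

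Let $J=[x-6d,x'+6d]$. Two facts hold when the pair is deleted.

(a) *If a segment $I$ has size $\ell\ge8d$ and $s_I>0$, then $x,x'\in I$ and no available misreport enters or leaves $I$.*

The condition $s_I>0$ requires

$$x'>i\ell+\ell/4\qquad\text{and}\qquad x<i\ell+3\ell/4.\tag{A11}$$

As $2d\le\ell/4$, the interval $[x-d,x'+d]$ lies strictly between $i\ell$ and $(i+1)\ell$. So $x,x'\in I$, and the pair has rank less than $\ell$. A pair in $Q$ with exactly one end in $I$ has a multiple of $\ell$ weakly between its ends. Its rank is at least $\ell$, so it was deleted earlier.

(b) *At most $29d$ types in $Q$ have an available report in $J$.*

Consider a pair of length at least $8d$ with one end $y\in J$. The interval defining its rank contains $[y-8d,y+8d]$, which contains $[x-d,x'+d]$. Its rank is at least that of the current pair and it is longer, so it was deleted earlier. Thus only types at distance less than $8d$ from $J$ can report in $J$. There are at most $(13d+1)+2(8d-1)<29d$ of them.

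*Step 6 (verification).* Fix the pair of Step 5 and any available maps for the rivals. Outside the $Q$-states, the two reports hold identical bets, so the advantage of truth is $g^0\ge0$.

By Step 4, rivals' reports form a $Q$-state exactly when their types do. Condition on this event and on which rival is in $Q$. For the deleting type $j$, that rival's type has law $(1-a)q_Q+ae_j$. Let $\nu$ be the law of the position she reports. In view of (A9), it suffices to prove

$$\Bigl|\sum_Is_I\{\nu(I)-\kappa_I\}\Bigr|\le\frac{500d^2}N.\tag{A12}$$

If $|I|\ge8d$ and $s_I>0$, fact (a) gives $\nu(I)=\kappa_I$. These segments contribute nothing. If $\mathcal L$ has no size below $8d$, the proof of (A12) is complete.

Otherwise, some $\ell\in\mathcal L$ is below $8d$, so $a\le4\ell/N<32d/N$. Fact (b) gives

$$\nu(J)\le29d/N+a\le61d/N.$$

By (A11), every segment with $|I|<8d$ and $s_I>0$ lies in $J$. A position belongs to at most one segment of each size, and the sizes below $8d$ sum to less than $16d$. Using $s_I\le|I|/2$,

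$$0\le\sum_{|I|<8d}s_I\nu(I)\le8d\,\nu(J)\le\frac{488d^2}N.$$

The stakes of segments of one size rise with slope one on disjoint intervals. Their increments $s_I$ therefore sum to at most $d$, and

$$0\le\sum_{|I|<8d}s_I\kappa_I\le d\sum_{\ell\in\mathcal L,\ \ell<8d}\frac{5\ell}N\le\frac{80d^2}N.$$

These two bounds prove (A12). The mechanism is certified.

*Step 7 (revenue).* Without the bets, revenue falls short of $\mathcal R^{\rm rat}$ for two reasons. First, $u_j^0$ exceeds $\sum_{t<j}\Delta_tp_t$ by at most $v_1/(2n)$. Second, the lottery in block $Q$ is held with probability at most $m^2B^2$ and loses at most $\psi_{\max Q}-\psi_{\min Q}$ in virtual value. These differences sum to at most $\psi_n-\psi_1\le C$. By the identity in (2), the total shortfall is at most $C_2(B^2+1/n)$.

Under the objective law, the highest rival's position in a $Q$-state is uniform on $\{0,\dots,N-1\}$. The conditional mean of $\Gamma(x,\cdot)$ is therefore

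$$-\zeta a\sum_IS_I(x)\bigl(1-|I|/N\bigr)\le0.$$

For a report above $Q$, every stake equals $|I|/2$, so this mean is at most $-\frac3{16}\zeta aN|\mathcal L|$. The $Q$-states have probability at least $Bz_0^{m-2}$. There are at least $c/B$ blocks, and at least $cn$ types lie above all of them. Since $\zeta N=v_0B/4000$, the bets raise revenue by at least $c_2aB|\mathcal L|$. Neither $c_2$ nor $C_2$ depends on $\beta$.

Now $aB\ge\frac12\min\{\alpha,B\}\ge\beta\alpha/4$ and $B^2\le\beta^2\alpha$. Fix $\beta\le c_2/(16C_2)$, small enough for Steps 1 and 3 as well, and take $n_0\ge\beta^{-2}$. Then

$$\operatorname{Rev}-\mathcal R^{\rm rat}\ge\frac{c_2\beta\alpha|\mathcal L|}4-2C_2\beta^2\alpha\ge\frac{c_2\beta}8\,\alpha|\mathcal L|.$$

Finally, $aN\le\alpha n$ and $\alpha n\ge4$, so $\mathcal L$ contains every power of two in $[\alpha n,N/4]$. Because $\lambda'/\alpha\ge\sqrt{\lambda/\alpha}$,

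$$|\mathcal L|\ge\max\Bigl\{1,\ \frac12\log_2\frac\lambda\alpha-\log_2\frac8\beta\Bigr\}\ge c\log\frac{2\lambda}\alpha.$$

This proves the lower bound. ∎

### Proof of Corollary 1

Part (i) follows by dividing the bounds of Theorem 2 at $\lambda=1$ by those of Proposition 1. For part (ii), take $n\ge n_0/\alpha$ so large that the bound in Theorem 1 is at most half the lower bound in Theorem 2.

For part (iii), use the auxiliary mechanism from Proposition 3 of Lu and Zhang (2026b):

$$p_j=\frac{T_j}{mT_n},\qquad u_j=\frac{T_j^2}{2mT_n}.$$

It is feasible, satisfies $0\le u_j\le T_jp_j$, and has $g_{jh}=(T_j-T_h)^2/(2mT_n)>0$ in every state. Mix it, with a small positive weight, into the mechanism constructed for Theorem 2. The mixture has a positive margin under the same schedule, and its revenue loss tends to zero with the weight. Uniqueness follows from their Theorem 4(i), stated in Section 3. ∎
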